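\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\cA}{\mathcal A}\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}\newcommand{\cY}{\mathcal Y}
\newcommand{\E}{\mathbb E}\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}\newcommand{\poly}{\mathrm{poly}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{When Is Long Horizon Reinforcement Learning\\
More Difficult Than a Bandit Problem?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the total reward of an episode is at most one, tabular reinforcement
learning needs a number of episodes that does not grow with the horizon $H$.
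Polylogarithmic bounds are known for several structured models, while other
models need $\poly(H)$ episodes. We determine what separates these cases for
Markov decision processes with finitely many states, an arbitrary action
space, and an arbitrary model of how outcomes depend on actions. The deciding
quantity belongs to the one-step bandit problem. It is the \emph{bankroll}:
the capital that a player needs to avoid ruin when some action breaks even
and each payoff $x$ is topped up by a small multiple of $|x|+1/H$. Up to
polynomial dependence on the number of states and polynomial changes in the
accuracy, the minimax number of episodes is at least the bankroll and at most
the bankroll times $\log\log H$. The factor $\log\log H$ is necessary, even
with two states.

Consequently, small-loss bandit regret implies horizon-free reinforcement
learning, and $\sqrt T$ regret implies a nearly linear dependence on $H$ at
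worst. We also obtain a horizon-free algorithm for monotone control with
diminishing returns, a nonparametric class with continuous actions. The upper
bound rests on (i) a net of value functions whose log-size grows as
$\log\log H$, and (ii) a reduction that places a bandit player at each state
and uses the players' ruins to search this net.
\end{abstract}

\section{Introduction}

A bandit player and a reinforcement learning (RL) agent both discover good
actions by trying them. The agent has a further concern. Its actions change
the state, and one bad step can forfeit the rest of a long episode.

Jiang and Agarwal \cite{JA} asked whether this makes long episodes
statistically expensive. They normalized the total reward to $[0,1]$, counted
episodes, and conjectured that the count must grow polynomially with the
horizon $H$. Wang, Du, Yang and Kakade \cite{WDYK} refuted the conjecture for
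finite state and action spaces with a bound polylogarithmic in $H$. They
asked for such \emph{horizon-free} bounds in structured models, and these are
now known for linear models and for classes of small eluder dimension.

Each of these results gives a sufficient condition, and some condition is
needed. Suppose that the actions fill the unit interval and that outcome
probabilities are only known to be Lipschitz. The one-step problem is easy,
yet horizon $H$ requires $\Omega(H)$ episodes
(Corollary~\ref{cor:main}). This raises the following question.
\begin{center}
\emph{Which property of the one-step problem decides\\
how the number of episodes depends on the horizon?}
\end{center}

We answer it for finite state spaces and arbitrary actions. Fix any model
$\cP$ of how actions produce outcomes. A gambler plays a bandit from $\cP$,
with payoffs in $[-1,1]$, and is promised that some action breaks even. Every
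payoff $x$ comes with a subsidy of $\eta(|x|+1/H)$. The \emph{bankroll}
$B(H,\eta)$ is the capital she needs in order to play forever without ruin,
with probability one half.

\begin{theorem}[Informal version of Theorems~\ref{thm:upper}--\ref{thm:loglog}]
Every $S$-state MDP whose states draw their outcomes from $\cP$ can be
learned to accuracy $\eps$ from
\[
\poly(S,1/\eps)\cdot B\big(H,\poly(\eps/S)\big)\cdot\log\log H
\]
episodes. Conversely, some of these MDPs require a number of episodes of the
order of the bankroll, at a polynomially related accuracy. The factor
$\log\log H$ cannot be improved.
\end{theorem}

Thus the worst-case cost of a long horizon is already present in a problem
with no states and no planning. For a fixed number of states and a fixed
accuracy, the interaction between states adds a factor of at most
$\log\log H$, and sometimes exactly that. The upper bound is a black-box
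reduction, so a horizon-free guarantee for a new model now requires only a
bandit algorithm. Our polynomial in $S$ and $1/\eps$ is large, and the
reduction is not computationally efficient. We return to both points in
Section~\ref{sec:dis}.

\section{Preliminaries}

An \emph{action model} is a set $\cP$ of probability kernels from an action
space $\cA$ to an outcome space $\cY$. Both are arbitrary measurable spaces.

An \emph{MDP over $\cP$} has a set $\cS$ of $S$ states, a terminal symbol
$\bot$, an initial state $s_1$ and a horizon $H$. Each state $s$ has an
unknown kernel $p_s\in\cP$ and a known \emph{wiring} $W_s$, which is a kernel
from $\cY$ to $[0,1]\times(\cS\cup\{\bot\})$. Playing $a$ at $s$ produces an
outcome $y\sim p_s(a)$, and then a reward and a next state
$(r,s')\sim W_s(y)$. All three are observed. An episode ends at $\bot$ or
after $H$ steps. As in \cite{JA,WDYK}, we assume that under every policy the
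total reward of an episode is at most $1$ almost surely.

Every class of time-homogeneous finite-state MDPs fits inside this form. Take
$y=(r,s')$ with the identity wiring, and let $\cP$ contain the kernels that
occur at the states.

Policies may be randomized and history dependent. We write $V^\pi$ for the
expected total reward and $V^*=\sup_\pi V^\pi$. A policy is $\eps$-optimal if
$V^\pi\ge V^*-\eps$. Let $N(S,H,\eps)$ be the least $K$ such that, for every
wiring on $S$ states, some learner returns an $\eps$-optimal policy with
probability at least $3/4$ after $K$ episodes in every MDP over $\cP$ with
that wiring. This number is nondecreasing in $S$.

We now define the one-step problem. A \emph{bet} is a kernel $X$ from $\cY$
to $[-1,1]$. In round $t$ a \emph{gambler}, that is, a bandit algorithm,
chooses $a_t$ and observes $y_t\sim p(a_t)$ and a payoff $x_t\sim X(y_t)$.
She knows $X$ and $\cP$ but not $p$. The bet is \emph{fair} for $p$ if
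$\sup_a\E[x\mid a]\ge0$. For $\eta\in(0,1/2]$ the \emph{subsidized payoff} is
\[
g(x)=x+\eta\,(|x|+1/H).
\]
The function $g$ is increasing, and $g(x)\ge x$.

\begin{definition}[Bankroll]
$B(H,\eta)$ is the least integer $B\ge1$ with the following property. For
every bet there is a gambler such that, for every $p\in\cP$ for which the bet
is fair,
\[
\Pr\Big[\textstyle\sum_{t\le T}g(x_t)\ge-B\text{ for all }T\Big]\ge1/2 .
\]
If there is no such integer, then $B(H,\eta)=\infty$.
\end{definition}

The horizon enters only through the term $1/H$ in the subsidy. In particular,
$B(H,\eta)$ is nondecreasing in $H$.

\section{Related Work}

For tabular MDPs, the bound of \cite{WDYK} was made nearly optimal and
computationally efficient in \cite{ZJD21}. All dependence on $H$ was removed
in \cite{LWY}, and then with polynomial dependence on $S$ in \cite{ZJD22}.
With $A$ actions and $K$ episodes, \cite{ZZFD} obtains regret
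$\widetilde O(\sqrt{SAK}+S^8A^3)$ independently of $H$, and \cite{Sep}
separates the tabular problem from contextual bandits. We do not improve
these bounds for unstructured finite action sets.

For structured models, bounds polylogarithmic in $H$ are known for linear
mixture MDPs \cite{ZYJD,ZG}, linear MDPs \cite{ZLCD}, and classes with a
small eluder-type dimension \cite{HZWY,WZLS}. These are the results closest
to ours. The papers \cite{ZYJD,ZG} already derive variance-dependent bandit
bounds and horizon-free RL bounds from common confidence sets. All of these
works allow large state spaces, which we do not. On the other hand, they give
only sufficient conditions. Our condition is also necessary, and our
reduction does not look inside the bandit algorithm. The decision-estimation
coefficient \cite{FKQR} applies to arbitrary classes, but it is defined on
whole trajectories and leaves the dependence on $H$ to be computed.

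Placing an online learner at each state is a familiar design
\cite{EKM,JLWY,KRY}. Those analyses lose polynomial factors in the horizon or
the mixing time. The bankroll combines the ruin criterion of survival bandits
\cite{RHS} with the multiplicative slack of approximate regret \cite{FLLST}.

Several ingredients of our proof have earlier sources. The plan of searching
a net whose log-size grows slowly with $H$ comes from \cite{WDYK}. Our search
is a one-sided relative of the pyramid search that Chen, Li and Yannakakis
\cite{CLY} use for contractions in $\ell_\infty$. It queries the tropical
median of \cite{CJ} and tolerates errors by weighted majority \cite{LW}.
Lemma~\ref{lem:bend} is a pathwise counterpart of the stability of finite
chains under relative perturbations \cite{OC,Sol}. Replacing a deadline by a
multistage random clock appears in \cite{Carr}, and the slow variation of
optimal values with the horizon is exploited in \cite{ZJD22,ZLCD}.

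\section{Main Results and Technical Overview}

Our main result is the following reduction.

\begin{theorem}\label{thm:upper}
Let $\eps,\delta\in(0,1)$. There is $\eta=\Theta(\eps^4/S^3)$, depending only
on $S$ and $\eps$, such that the following holds for every action model $\cP$
with $B(H,\eta)<\infty$. In every $S$-state MDP over $\cP$,
Algorithm~\ref{alg:main} returns an $\eps$-optimal policy with probability at
least $1-\delta$ after
\[
O\Big(\frac{S^9}{\eps^{11}}\log^2\frac{2S}{\eps}\cdot B(H,\eta)\cdot
\Big(\log\log(16H)+\log\frac1\delta\Big)\Big)
\]
episodes.
\end{theorem}

Neither of the two factors that depend on $H$ can be dropped.

\begin{theorem}\label{thm:lower}
For every action model, every $\eta\in(0,1/2]$, $\eps=(\eta/192)^2$ and
$H\ge4\ln(192/\eta)$,
\[
N(1,H,\eps)\ge B(H,\eta)/4-2/\eps .
\]
\end{theorem}

\begin{theorem}\label{thm:loglog}
There is an action model with two outcomes for which $B(H,\eta)=O(1/\eta)$
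uniformly in $H$, while $N(2,H,0.1)=\Theta(\log\log H)$ as $H\to\infty$.
\end{theorem}

In the next statement, the regret of a gambler is
$T\sup_a\E[x\mid a]-\sum_{t\le T}x_t$. We say that $\cP$ \emph{admits} a
regret bound if, for every bet, some gambler meets it for all $T$
simultaneously with probability at least $1/2$, under every $p\in\cP$. We
write $C_T=C\ln^c(2T)$, where $C\ge1$ and $c$ is a constant.

\begin{corollary}\label{cor:main}
For every action model $\cP$ the following hold.
\begin{enumerate}
\item[(a)] $N(S,H,\eps)\le\poly(S,1/\eps,\log H)$ if and only if
$B(H,\eta)\le\poly(1/\eta,\log H)$.
\item[(b)] If $\cP$ admits regret $\sqrt{C_T\sum_{t\le T}|x_t|}+C_T$, then
$N(S,H,\eps)\le\poly(S,1/\eps,C,\log H)$.
\item[(c)] If $\cP$ admits regret $\sqrt{C_TT}$, then
$N(S,H,\eps)\le H\cdot\poly(S,1/\eps,C,\log H)$.
\item[(d)] Suppose $\cA=[0,1]^d$, $\cY=\{0,1\}$, and $\cP$ consists of the
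kernels for which $\Pr[y=1\mid a]$ is $1$-Lipschitz in $\ell_\infty$. For
fixed $d$, $S$ and $\eps\le384^{-2}$, the number $N(S,H,\eps)$ is
$\Omega(H^d)$ and $O(H^d\log\log H)$.
\end{enumerate}
\end{corollary}

Our last result concerns control with diminishing returns. Let
$\cA\subset\R^d$ be a convex body, and let $\cS\cup\{\bot\}$ carry a known
partial order with $\bot$ at the bottom. Call an MDP \emph{monotone and
concave} if the following two conditions hold.
\begin{itemize}
\item For every nondecreasing $v:\cS\cup\{\bot\}\to[0,1]$ with $v(\bot)=0$,
the function $s\mapsto\sup_a\E[r+v(s')\mid s,a]$ is nondecreasing.
\item For every $s$ and every nondecreasing $f$, both $\E[r\mid s,a]$ and
$\E[f(s')\mid s,a]$ are concave in $a$.
\end{itemize}
For example, the second condition holds for a birth--death chain in which the
mean reward and the probability of moving up are concave in a vector of $d$
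efforts, and the probability of moving down is convex.

\begin{theorem}\label{thm:concave}
In a monotone and concave MDP, an $\eps$-optimal policy can be found with
probability at least $1-\delta$ from
$\poly(S,d,1/\eps,\log H,\log(1/\delta))$ episodes.
\end{theorem}

No parametric form or smoothness is assumed here. The eluder dimension of
concave functions grows polynomially in the inverse accuracy, so the bounds
of \cite{HZWY,WZLS} do not give this result.

\subsection{Technical Overview}

\paragraph{One Gambler per State.}
Given a guess $u$ for the value function, we let a gambler choose the actions
at each state $s$ and pay her roughly $r+u(s')-u(s)$. If the guess is right,
the Bellman equation says that every one of these bets is fair. Payoffs
telescope along an episode. So, if we ignore the subsidy, the agent earns
about $u(s_1)$ per episode for as long as no gambler is ruined.

\paragraph{The Subsidy Is Harmless.}
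The sum of $|u(s')-u(s)|$ along an episode can be of order $H$, so the
subsidy looks unaffordable. However, $u$ takes few distinct values. We bend
the value axis slightly at each of them, so that every upward move is worth a
little more than a downward move from the same state. This absorbs the
subsidy and changes no value by much.

\paragraph{A Smaller Net.}
Because relative errors are absorbed, a value function needs to be known only
through the order of the states and the gaps between consecutive values, each
up to a factor $1+\eta$. A gap has about $\log H$ possible magnitudes, so it
takes about $\log\log H$ bits to describe.

\paragraph{Learning from Ruin.}
Let $z^*$ be the net point that represents the true values. If $z^*-u$ is
largest at $s$, then every move out of $s$ pays at least as much under $u$ as
under $z^*$, and the bet at $s$ is fair. A ruin at $s$ is therefore evidence
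against every $z$ for which $z-u$ is largest at $s$. We choose $u$ so that
this set has substantial weight for every $s$. The number of ruins is then
controlled by the log-size of the net. No separate exploration is needed.

\section{The Proofs}

Sections~\ref{sec:clock}--\ref{sec:alg} prove Theorem~\ref{thm:upper}. In
them we use the parameters
\[
\alpha=\frac1{\lceil10/\eps\rceil},\qquad L_0=\frac{64S^2}{\alpha^3},\qquad
n=2SL_0+1,\qquad \eta=\frac{\alpha}{14n}.
\]

\subsection{Replacing the Deadline by a Clock}\label{sec:clock}

Optimal values depend on the remaining time, which takes $H$ values. We
replace it by a counter that starts at $L$ and \emph{ticks} down with
probability $\lambda$ at each step. The learner tosses these coins itself.
Put $\theta=\alpha/(4S)$. If $H\le2L_0$, set $L=H$ and $\lambda=1$. Otherwise
set $L=L_0$ and $\lambda=L/((1-\theta)H)\le1$.

Let $\Omega=(\cS\times\{1,\dots,L\})\cup\{\bot\}$ and $\omega_1=(s_1,L)$.
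Then $|\Omega|\le n$. If an action at $\omega=(s,\ell)$ produces $(r,s')$,
the next position $\omega'$ is $(s',\ell-1)$ after a tick and $(s',\ell)$
otherwise. Pairs with state $\bot$ or counter $0$ are identified with $\bot$.
A \emph{potential} is a function $u:\Omega\to[0,1]$ with $u(\bot)=0$.

\begin{lemma}\label{lem:clock}
The probability of fewer than $L$ ticks in $H$ tosses is at most $\alpha$.
Moreover, there is a potential $w$ with $w(\omega_1)\ge V^*-2\alpha$ and
\begin{equation}\label{eq:sub}
\sup_a\E[r+w(\omega')-w(\omega)\mid\omega,a]\ge0
\qquad\text{for all }\omega\ne\bot.
\end{equation}
\end{lemma}

\begin{proof}
For $v\in\R^\cS$, extended by $v(\bot)=0$, let
\[
(\cT v)(s)=\min\big\{1,\ \sup_a\E[r+v(s')\mid s,a]\big\}.
\]
This operator is monotone and nonexpansive in $\ell_\infty$. Put
$b_h=\cT^h0$. If some policy can be at $s$ with $h$ steps left, then the
optimal $h$-step value of $s$ is at most $1$. By induction on $h$, it equals
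$b_h(s)$ for all such pairs. In particular $b_H(s_1)=V^*$.

The vectors $b_h$ increase with $h$ inside $[0,1]^\cS$, so the numbers
$\|b_h-b_{h-1}\|_\infty$ sum to at most $S$. These numbers are nonincreasing
because $\cT$ is nonexpansive. Hence
\begin{equation}\label{eq:slow}
\|b_h-b_{h-1}\|_\infty\le S/h .
\end{equation}

Let $w_0=0$, and let $w_\ell\in[0,1]^\cS$ be the fixed point of the
contraction $v\mapsto\cT((1-\lambda)v+\lambda w_{\ell-1})$. Then
$w(s,\ell)=w_\ell(s)$ satisfies \eqref{eq:sub}. If $H\le2L_0$, then
$w_L=b_H$ and the lemma follows.

Suppose $H>2L_0$, and let $q_h(\ell)=\Pr[\mathrm{Bin}(h,\lambda)\ge\ell]$. We
claim that $w_\ell\ge b_h-q_h(\ell)$. This is clear if $h=0$ or $\ell=0$.
Since $q_h(\ell)=(1-\lambda)q_{h-1}(\ell)+\lambda q_{h-1}(\ell-1)$, induction
on $h$ gives $w_\ell\ge\cT(b_{h-1}-q_h(\ell))\ge b_h-q_h(\ell)$.

Note that $\theta^2L=4/\alpha$, and put $H'=\lceil(1-2\theta)H\rceil$. The
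variable $\mathrm{Bin}(H,\lambda)$ has mean at least $L+\theta L$ and
variance at most $2L$. The variable $\mathrm{Bin}(H',\lambda)$ has mean at
most $(1-\theta)L+1\le L-\theta L/2$ and variance at most $L$. Chebyshev's
inequality gives the first assertion, and also $q_{H'}(L)\le\alpha$. Finally,
\eqref{eq:slow} gives $b_H(s_1)-b_{H'}(s_1)\le S(H-H')/H'\le4\theta S=\alpha$.
\end{proof}

\subsection{A Net of Value Functions}

Let $\gamma=\eta/(nH)$ and
$\Gamma=\{0\}\cup\{\gamma(1+\eta)^k\le1:k=0,1,\dots\}$.

\begin{definition}
$Z$ is the set of potentials whose values, listed in increasing order, have
all consecutive differences in $\Gamma$.
\end{definition}

A member of $Z$ is determined by an ordering of $\Omega$ and its gaps. Since
$|\Gamma|\le2+2\eta^{-1}\ln(nH/\eta)$,
\begin{equation}\label{eq:net}
\ln|Z|\le n\ln(n|\Gamma|)=O\big(n\,(\log(2S/\eps)+\log\log(16H))\big).
\end{equation}

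For a potential $u$ and a position $\omega=(s,\ell)$, let $X_{u,\omega}$ be
the bet with payoff
\[
x=\tfrac13\big(r+g(u(\omega')-u(\omega))\big)\in[-1,1].
\]
Here $(r,\omega')$ is generated from the outcome by $W_s$ and the tick coin.
Fairness of this bet always refers to $p_s$. The \emph{sector}
$\Sigma(u,\omega)$ is the set of potentials $z$ for which $z-u$ attains its
maximum over $\Omega$ at $\omega$.

\begin{lemma}\label{lem:net}
There is $z^*\in Z$ with $z^*(\omega_1)\ge V^*-3\alpha$ and the following
property. For every potential $u$ and every $\omega\neq\bot$ with
$z^*\in\Sigma(u,\omega)$, the bet $X_{u,\omega}$ is fair.
\end{lemma}

\begin{proof}
Sort the values of $w$ and round each gap down to $\Gamma$. This defines
$z^*\in Z$, which is a nondecreasing function of $w$. A gap $t$ and its
rounding $\tilde t$ satisfy $\tilde t\le t\le(1+\eta)\tilde t+\gamma$. We
claim that, for all $\omega$ and $\omega'$,
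\begin{equation}\label{eq:round}
w(\omega')-w(\omega)\le g\big(z^*(\omega')-z^*(\omega)\big).
\end{equation}
If the left side is nonnegative, sum the second inequality over the gaps in
between and use $n\gamma=\eta/H$. If it is negative, sum the first inequality
and use $g(x)\ge x$. Taking $\omega=\bot$ and $\omega'=\omega_1$ gives
$z^*(\omega_1)\ge w(\omega_1)-2\eta\ge V^*-3\alpha$.

If $z^*\in\Sigma(u,\omega)$, then
$z^*(\omega')-z^*(\omega)\le u(\omega')-u(\omega)$ for every $\omega'$.
Fairness now follows from \eqref{eq:sub}, \eqref{eq:round} and the
monotonicity of $g$.
\end{proof}

The next lemma finds a potential all of whose sectors are heavy.

\begin{lemma}\label{lem:center}
Let $\mu$ be a probability distribution on a nonempty set $Z'\subseteq Z$.
There are numbers $c_z$ with $\min_{z\in Z'}c_z=0$ such that
$u=\max_{z\in Z'}(z-c_z)$ is a potential and
$\mu(\Sigma(u,\omega))\ge1/n$ for every $\omega\in\Omega$.
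\end{lemma}

\begin{proof}
For $u\in\R^\Omega$ let
\[
\Phi(u)=\sum_{z\in Z'}\mu(z)\max_\omega\big(z(\omega)-u(\omega)\big)
+\frac1{|\Omega|}\sum_\omega u(\omega).
\]
This function is continuous, is unchanged when a constant is added to $u$,
and is at least $(\max u-\min u)/|\Omega|$. So it has a minimizer $u$.
Lowering $u(\omega)$ by a small $t>0$ changes $\Phi$ by
$t\,\mu(\Sigma(u,\omega))-t/|\Omega|$. Hence
$\mu(\Sigma(u,\omega))\ge1/|\Omega|$.

Put $c_z=\max(z-u)$. Then $u\ge z-c_z$, with equality at $\omega$ when
$z\in\Sigma(u,\omega)$. Every sector meets $Z'$, so $u=\max_z(z-c_z)$. Add a
constant to $u$ so that $\min_zc_z=0$. This leaves the sectors unchanged and
gives $u(\bot)=0$ and $0\le u\le1$.
\end{proof}

We call such a $u$ a \emph{center} of $\mu$. A center is pointwise at least
as large as some member of $Z'$.

\subsection{Absorbing the Subsidy}

\begin{lemma}\label{lem:bend}
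For every potential $u$ there are functions $U$ and $c$ on $\Omega$ such that
$u\le U\le2u$, $0<c\le(1+\alpha)/(1+\eta)$, and, for all $\omega,\omega'$ and
$\Delta=u(\omega')-u(\omega)$,
\[
U(\omega')-U(\omega)\ge c(\omega)\,(\Delta+3\eta|\Delta|).
\]
\end{lemma}

\begin{proof}
Let $\rho=(1+3\eta)/(1-3\eta)\le1+7\eta$, so that
$\rho^n\le e^{\alpha/2}\le1+\alpha$. Let $0=t_0<\dots<t_k$ be the values of
$u$, where $k<n$. Let $\varphi$ be the continuous function with
$\varphi(0)=0$ and slope $\rho^{i+1}$ on $[t_i,t_{i+1}]$. Set
$U=\varphi\circ u$, and set $c(\omega)=\rho^i/(1-3\eta)$ when
$u(\omega)=t_i$.

To the right of $t_i$ all slopes are at least
$\rho^{i+1}=c(\omega)(1+3\eta)$. To the left they are at most
$\rho^i=c(\omega)(1-3\eta)$. This proves the displayed inequality for both
signs of $\Delta$. The bounds on $U$ and $c$ follow from
$1\le\rho^{i+1}\le1+\alpha$.
\end{proof}

\subsection{The Algorithm}\label{sec:alg}

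Let $B=B(H,\eta)$, $j=\lceil\log_2(8n^2)\rceil$ and $B'=j(B+1)$. A
\emph{player} runs the gambler from the definition of $B$. Whenever the
subsidized total of the current copy falls below $-B$, the player starts an
independent copy. The player is \emph{ruined} when the $j$-th copy fails. Her
subsidized total is at least $-B'$ at all times up to and including her ruin.
On a fair bet she is ruined with probability at most $2^{-j}\le1/(8n^2)$. Set
\[
M=\lceil3n\ln(2|Z|/\delta)\rceil,\qquad K=\lceil16nB'M/\alpha^2\rceil .
\]

\begin{algorithm}[h]
\caption{Search by Ruin}\label{alg:main}
\begin{algorithmic}[1]
\For{each target $v=1,1-\alpha,\dots,0$ for which
$Z_v=\{z\in Z:z(\omega_1)\ge v\}$ is nonempty}
\State Give weight $1$ to every $z\in Z_v$
\For{$M$ phases}
\State Let $u$ be a center of the normalized weights
\State At every $\omega\ne\bot$, start a new player on the bet $X_{u,\omega}$
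\State Play episodes until the player at some position $\omega$ is ruined
\State Halve the weight of every $z\in Z_v\cap\Sigma(u,\omega)$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Each episode uses $H$ fresh tick coins and starts at $\omega_1$. The player
at the current position chooses the action, and she alone receives the
outcome and the payoff. Once the position is $\bot$ or a player is ruined,
any remaining steps of the episode are filled with a fixed action.

We stop Algorithm~\ref{alg:main} after $K$ episodes in total. If its loops
end earlier, the remaining episodes are played arbitrarily. Given everything
that precedes episode $k$, the behavior in that episode is a policy $\pi_k$.
The output is the policy that draws $k$ uniformly and follows $\pi_k$.

Let $v^*$ be the largest target with $v^*\le z^*(\omega_1)$. By
Lemma~\ref{lem:net}, $v^*\ge V^*-4\alpha$.

\begin{lemma}\label{lem:ruins}
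With probability at least $1-\delta/2$, all $K$ episodes belong to phases
whose target is at least $v^*$.
\end{lemma}

\begin{proof}
We bound the probability that $M$ phases with target $v^*$ end in ruin. Let
$E$ count the phases with this target in which the weight of $z^*$ is halved.

Fix such a phase and condition on its past. The rounds of the player at
$(s,\ell)$ form an initial segment of a play of her bet against $p_s$. By
Lemma~\ref{lem:net}, the weight of $z^*$ is halved only if a player with a
fair bet is ruined. This has probability at most $n/(8n^2)$. Therefore
$\E[2^E]\le(1+1/(8n))^M\le e^{M/(8n)}$.

By Lemma~\ref{lem:center}, each ruin multiplies the total weight by at most
$1-1/(2n)$. After $M$ ruins we would have $2^{-E}\le|Z|e^{-M/(2n)}$. By
Markov's inequality this has probability at most
$|Z|e^{-3M/(8n)}\le\delta/2$.
\end{proof}

Let $R_k$ be the total reward of episode $k$. Let $F_k$ indicate that fewer
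than $L$ of its $H$ coins show a tick.

\begin{lemma}\label{lem:earn}
Almost surely, the episodes of any phase with target $v$, finished or not,
satisfy
\[
\sum_k(R_k+2F_k+2\alpha-v)\ge-8nB' .
\]
\end{lemma}

\begin{proof}
Take $U$ and $c$ from Lemma~\ref{lem:bend} for the center $u$ of the phase.
Consider a step in which a player moves from $\omega$ to $\omega'$, and let
$\Delta=u(\omega')-u(\omega)$. Her payoff satisfies
$3x=r+\Delta+\eta|\Delta|+\eta/H$, so
\[
3g(x)\le(1+\eta)r+\Delta+3\eta|\Delta|+5\eta/H .
\]
Multiplying by $c(\omega)\le2$ and applying Lemma~\ref{lem:bend} gives
\[
3c(\omega)g(x)\le(1+\alpha)r+U(\omega')-U(\omega)+10\eta/H .
\]
Sum this over all steps chosen by players during the phase. The factor
$c(\omega)$ is constant for each player, so the left side sums to at least
$-6nB'$.

On the right side, $U$ telescopes within each episode. It starts at
$U(\omega_1)\ge u(\omega_1)\ge v$. It ends at $0$ unless $F_k=1$ or the
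episode is interrupted by a ruin, and in those cases it ends at a value of at
most $2$. Since $R_k\le1$ and $10\eta\le\alpha$, episode $k$ contributes at
most $R_k+2F_k+2\alpha-v$. The one episode that may be interrupted
contributes at most $2$ more. Finally, $6nB'+2\le8nB'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
There are at most $2M/\alpha$ phases. On the event of Lemma~\ref{lem:ruins},
Lemma~\ref{lem:earn} gives
\[
\sum_{k\le K}(R_k+2F_k)\ge K(V^*-6\alpha)-16nB'M/\alpha\ge K(V^*-7\alpha).
\]
Each term lies in $[0,3]$. By Lemma~\ref{lem:clock}, its conditional mean is
at most $V^{\pi_k}+2\alpha$. By the Azuma--Hoeffding inequality, the sum
exceeds the sum of its conditional means by $\alpha K$ with probability at
most $e^{-2\alpha^2K/9}\le\delta/2$. So, with probability at least
$1-\delta$,
\[
\frac1K\sum_{k\le K}V^{\pi_k}\ge V^*-10\alpha\ge V^*-\eps .
\]
The bound on $K$ follows from \eqref{eq:net} and $n=O(S^3/\eps^3)$.
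\end{proof}

\subsection{From Episodes to a Bankroll}

From here on, $\eta\in(0,1/2]$ is arbitrary. We use Ville's inequality: a
nonnegative supermartingale that starts at $1$ ever reaches $e^c$ with
probability at most $e^{-c}$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a bet $X$. Put $\Lambda=2\ln(192/\eta)$, $\nu=2\Lambda/H\le1$ and
$\beta=\eta/(192\Lambda)$. Then $e^{-\Lambda}=\eps\le\beta$.

We wire a single state as follows. Given $y$, draw $x\sim X(y)$, and set
$\sigma=|x|+1/H$ and $x'=x+\eta\sigma/2$. With probability
$(\max\{x',0\}+\nu)/4$ the episode ends with reward $1$, which we call a win.
With probability $(\max\{-x',0\}+\nu)/4$ it ends with reward $0$, which we
call a loss. Otherwise it continues with reward $0$. Let $Y$ equal $1$, $-1$
and $0$ in these three cases. Since $|x'|\le\min\{2,2\sigma\}$, these are
valid probabilities, and
\begin{equation}\label{eq:Y}
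\E[4Y\mid x]=x',\qquad
\Lambda/H\le\Pr[Y\ne0\mid x]\le6\Lambda\sigma/4 .
\end{equation}

Suppose the bet is fair, and take an action with $\E x\ge-\eta/(4H)$. For
this action $\E x'\ge\eta\,\E\sigma/4$. By \eqref{eq:Y},
$\E Y/\E|Y|\ge\eta/(24\Lambda)=8\beta$. Repeating it therefore wins within
$H$ steps with probability at least $1/2+4\beta-e^{-\Lambda}$. So every
$\eps$-optimal policy wins with probability at least $1/2+\beta$.

The gambler simulates this MDP, using one round per step. She runs an optimal
learner for $N=N(1,H,\eps)$ episodes and then repeats its output forever.
With probability at least $3/4$ the output is $\eps$-optimal. In that case,
by the classical ruin formula, the sum of the later $Y_t$ ever falls below
$-1/\beta$ with probability at most
$\big(\frac{1-2\beta}{1+2\beta}\big)^{1/\beta}\le e^{-4}$. Outside these two
failure events, $\sum_{t\le T}Y_t\ge-N-1/\beta$ for all $T$.

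It remains to compare $Y$ with the payoffs. Let $\zeta=4\beta$, so that
$24\Lambda\zeta=\eta/2$. From \eqref{eq:Y} and $e^t\le1+t+t^2$ for $|t|\le1$,
\[
\E[e^{4\zeta Y}\mid x]\le1+\zeta x'+24\zeta^2\Lambda\sigma
=1+\zeta g(x)\le e^{\zeta g(x)} .
\]
By Ville's inequality, with probability at least $1-e^{-4}$ we have
$\sum_{t\le T}g(x_t)\ge4\sum_{t\le T}Y_t-1/\beta$ for all $T$. Altogether,
with probability at least $3/4-2e^{-4}>1/2$, the subsidized total never falls
below $-4N-5/\beta$. Hence $B(H,\eta)\le4N+6/\eps$.
\end{proof}

\subsection{Bounding Bankrolls}

\begin{lemma}\label{lem:dev}
Let $x_1,x_2,\ldots\in[-1,1]$ be i.i.d.\ with mean $\bar x$, and let
$|\zeta|\le1/2$ and $c>0$. With probability at least $1-e^{-c}$,
\[
\zeta\sum_{t\le T}(x_t-\bar x)\le\zeta^2\sum_{t\le T}|x_t|+c
\qquad\text{for all }T.
\]
\end{lemma}

\begin{proof}
We have $e^{t-t^2}\le1+t$ for $t\ge-1/2$. Hence
$\E e^{\zeta x-\zeta^2|x|}\le1+\zeta\bar x\le e^{\zeta\bar x}$, and Ville's
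inequality applies.
\end{proof}

\begin{lemma}\label{lem:finite}
Suppose that for every bet there is a list of $A$ actions such that, whenever
the bet is fair, one of them has mean payoff at least $-\eta/H$. Then
$B(H,\eta)\le\lceil A(1+1/\eta)\rceil$.
\end{lemma}

\begin{proof}
Play the listed actions in turn, dropping each one when its own subsidized
total falls below $-1/\eta$. Each action costs at most $1+1/\eta$. By
Lemma~\ref{lem:dev} with $\zeta=-\eta$ and $c=1$, an action with mean at
least $-\eta/H$ is dropped with probability at most $1/e$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Part (a) follows from Theorems~\ref{thm:upper} and~\ref{thm:lower} and the
monotonicity of $B$ in $H$.

On a fair bet, $\sum_{t\le T}x_t$ is at least minus the regret. By the
inequality of arithmetic and geometric means, the subsidized total is at
least $\eta T/H-C_T/\eta$ in case (b), and at least
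$\eta T/(2H)-C_TH/(2\eta)$ in case (c). Both expressions are nonnegative once
$T\ge\poly(C,H,1/\eta)$. So $B\le\poly(C,1/\eta,\log H)$ in case (b), and $B$
is at most $H$ times such a bound in case (c). Now apply
Theorem~\ref{thm:upper}.

In case (d) the mean payoff is $2$-Lipschitz. Lemma~\ref{lem:finite} applies
to a grid of $\lceil H/\eta\rceil^d$ actions, and Theorem~\ref{thm:upper}
gives the upper bound.

For the lower bound, identify a kernel with the function $\Pr[y=1\mid a]$.
Let $H\ge8$, $\eta=1/2$ and $B=B(H,1/2)$. Run the gambler for the bet $x=-y$
for $T=20BH$ rounds. Under $p_0\equiv4/H$ the number of ones has mean $80B$.
By Chebyshev's inequality it exceeds $40B$ with probability at least $0.95$,
and then the subsidized total is below $-B$.

Among $G=\lfloor H/8\rfloor^d$ disjoint open cubes of side $8/H$, one is
played at most $T/G$ times in expectation under $p_0$. Let $a_0$ be its
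center and $p_1(a)=\min\{4/H,\|a-a_0\|_\infty\}$. The bet is fair for $p_1$,
and $p_1=p_0$ outside this cube. The two runs can be coupled to differ with
probability at most $(4/H)T/G=80B/G$. Hence $80B/G\ge0.45$, and
Theorem~\ref{thm:lower} completes the proof.
\end{proof}

\subsection{The Factor $\log\log H$ Is Necessary}

In the following model, a gambler can read the relevant scale off her bet.
An RL agent has to find that scale by binary search.

\begin{proof}[Proof of Theorem~\ref{thm:loglog}]
Let $\cY=\{0,1\}$ and $\cA=\{1,2,\dots\}\times\{0,1\}$. We call $k$ the
\emph{level} of the action $(k,i)$, and again write $p(a)=\Pr[y=1\mid a]$.
The model contains all constant kernels. For every $k^*\ge1$ and every bit
sequence $b$, it also contains
\[
p_{k^*,b}(k,i)=\begin{cases}2^{-k}&\text{if }k\le k^*\text{ and }i=b_k,\\
1&\text{otherwise.}\end{cases}
\]

\emph{The bankroll.} The mean payoff of an action is a known function $m$ of
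$p(a)$. Let $k_0$ be the least $k$ with $m(2^{-k})\ge0$, or $1$ if there is
none. List the actions of levels $1$ and $k_0$. Each kernel takes finitely
many values, so a fair bet has an action $a$ with $m(p(a))\ge0$. If $p$ is
constant or $p(a)=1$, an action of level $1$ has the same mean. Otherwise
$p(a)=2^{-k}$ with $k_0\le k\le k^*$, and $(k_0,b_{k_0})$ has nonnegative
mean. Lemma~\ref{lem:finite} gives $B=O(1/\eta)$, and
Theorem~\ref{thm:upper} gives $N(2,H,0.1)=O(\log\log H)$.

\emph{The hard MDPs.} Let $H$ be large and
$D=\lfloor\sqrt{\log_2H-2}\rfloor$. Draw $k^*$ uniformly from
$\{D,2D,\dots,D^2\}$, and draw the bits $b_k$ independently and uniformly.
Episodes start at state $1$, which has kernel $p_{k^*,b}$. There, outcome $1$
ends the episode and outcome $0$ leads to state $2$. State $2$ has the
constant kernel $q=2^{-k^*}$. There, outcome $1$ ends the episode with reward
$1$, which we call a win, and outcome $0$ leads to state $1$. All other
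rewards are zero.

Since $qH\ge4$, repeating $(k^*,b_{k^*})$ shows that
$V^*\ge\frac{1-q}{2-q}-e^{-4}\ge0.4$. Run a learner for $K=N(2,H,0.1)$
episodes, and then run its output once. A win occurs in these $K+1$ episodes
with probability at least $\frac34\cdot0.3=0.225$.

Call a play at state $1$ a \emph{hit} if its level lies in $(k^*-D,k^*]$. Any
other play at state $1$ ends the episode with probability at least $2^Dq$. So
the expected number of such plays is at most $(K+1)/(2^Dq)$. Hence a win
precedes the first hit with probability at most $(K+1)2^{-D}$.

Until the first win, the process agrees with a muted process in which state
$2$ always gives outcome $0$. We bound the probability of a hit in the muted
process. The first play of a level at state $1$ ends the episode with
conditional probability at least $1/2$, since the bit of that level is still
uniform. So the expected number of distinct levels played there is at most
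$2(K+1)$. This number exceeds $Q=20(K+1)$ with probability at most $0.1$.

Now fix $b$, the learner's coins and the uniform variables that generate the
outcomes. The muted process depends on $k^*$ only through the answers to the
questions ``$k\le k^*$?'' at the levels played. Its first $Q$ distinct levels
are therefore given by a binary decision tree with fewer than $2^Q$ nodes.
Each node is a hit for at most one of the $D$ values of $k^*$. Altogether,
\[
0.225\le(K+1)2^{-D}+0.1+2^{20(K+1)}/D .
\]
This forces $K=\Omega(\log D)=\Omega(\log\log H)$.
\end{proof}

\subsection{Concave Control}

Write $f(a)=-\E[x\mid a]$ and $\tau=\eta/H$. We first show that a gambler can
evaluate $f$ to a given \emph{relative} error at a price independent of $H$.
Given $\xi,\delta_0\in(0,1/2]$, put $C_0=\ln(2/\delta_0)/(\xi^2\eta)$. To
\emph{query} $a$, she plays it until the subsidized total of these rounds
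falls below $-C_0$. If this happens after $T$ rounds, the query returns
$\hat f=-\frac1T\sum_{t\le T}x_t$.

\begin{lemma}\label{lem:query}
The subsidized total of a query is always at least $-C_0-1$, and any returned
value lies in $[\tau,1]$. With probability at least $1-\delta_0$, either the
query never returns or $|\hat f-f(a)|\le\xi\hat f$.
\end{lemma}

\begin{proof}
The first claim holds because $g\ge-1$. When a query returns,
$T\hat f>\eta\sum_t|x_t|+\tau T+C_0$, so $\tau\le\hat f\le1$.
Lemma~\ref{lem:dev} with $\zeta=\pm\xi\eta$ and $c=\ln(2/\delta_0)$ gives
$T|\hat f-f(a)|\le\xi\eta\sum_t|x_t|+\xi C_0\le\xi T\hat f$.
\end{proof}

We use two facts about convex bodies in $\R^d$. Every convex body has an
affine image with centroid $0$ that contains the unit ball and lies in the
ball of radius $d$ about $0$ \cite{KLS}. Every halfspace that contains the
centroid contains at least a fraction $1/e$ of the volume \cite{Gr}. The use
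of averaged gradients below follows \cite{LSV}.

\begin{lemma}\label{lem:convex}
Let $\cA\subset\R^d$ be a convex body. There is a gambler with the following
property. Whenever $f$ is convex and $\inf f\le0$, with probability at least
$1/2$ her subsidized total never falls below $-\poly(d,\log(H/\eta))/\eta$.
\end{lemma}

\begin{proof}
Set
\[
m=\lceil\log_2(1/\tau)\rceil,\quad \varrho=\frac1{4dm},\quad
\kappa=\frac{\varrho}{200d},\quad \xi=\frac{\kappa}{140d^2},\quad
J=\lceil6d\ln(4/\tau)\rceil,\quad
q=\Big\lceil\frac{13\ln(16dJ)}{\xi^2}\Big\rceil .
\]
The gambler runs $J$ iterations of a cutting-plane method. It makes at most
$Q=J(1+2dm+2dq)$ queries, each with $\delta_0=1/(4Q)$. While it runs, her
total is at least $-Q(C_0+1)$. It therefore suffices to show that, with
probability at least $1/2$, some query never returns.

The set $G=\{f\le\tau/2\}$ has at least $(\tau/4)^d$ times the volume of
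$\cA$. Indeed, $f\le1$, so $G$ contains the copy of $\cA$ shrunk by the
factor $\tau/4$ toward a point with $f\le\tau/4$. The method maintains a
convex body $\cC$ with $G\subseteq\cC\subseteq\cA$, initially $\cA$. We
describe one iteration, assuming that all queries return accurate values.
Choose coordinates in which $\cC$ has the position given by \cite{KLS}.

\emph{Finding a flat spot.} Query $a_0=0$ and the $2d$ points
$a_0\pm\varrho e_i$. If one of them has an estimate more than twice that of
$a_0$, move $a_0$ there, keep that estimate, and repeat. Estimates lie in
$[\tau,1]$, so there are fewer than $m$ moves. All queried points have norm
at most $1/(4d)$.

Let $F\ge\tau$ be the final estimate at $a_0$. Then $f(a_0)\ge0.9F$ and
$f(a_0\pm\varrho e_i)\le3F$. By convexity, $f\le3F$ on the $\ell_1$ ball of
radius $\varrho$ about $a_0$. Reflecting through $a_0$ shows that $f\ge-2F$
on this ball. On the concentric ball of radius $\varrho/2$, every subgradient
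therefore has $\ell_\infty$ norm at most $10F/\varrho$.

\emph{Estimating a slope.} Let $\bar\sigma$ be the average of $\nabla f$ over
the cube $a_0+[-\kappa,\kappa]^d$. This cube has $\ell_1$ radius
$\varrho/200$. For almost every $a'$ in it and every $a\in\cC$,
\[
f(a)\ge f(a')+\nabla f(a')\cdot(a-a')
\ge f(a_0)-F/10+\nabla f(a')\cdot(a-a_0).
\]
Averaging gives $f(a)\ge0.8F+\bar\sigma\cdot(a-a_0)$.

The coordinate $\bar\sigma_i$ is the difference between the means of $f$ on
two opposite faces of the cube, divided by $2\kappa$. Estimate each mean by
querying $q$ uniform points of the face. Each such query errs by at most
$6\xi F$. By Hoeffding's inequality, the sampling error on a face exceeds
$\xi F$ with probability at most $1/(8dJ)$. If it does so on no face, the
resulting estimate $\hat\sigma$ has
$\|\hat\sigma-\bar\sigma\|_\infty\le7\xi F/\kappa$. Since
$\|a-a_0\|_1\le2d^2$, we obtain
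\[
f(a)\ge0.7F+\hat\sigma\cdot(a-a_0)\qquad\text{for all }a\in\cC.
\]

\emph{Cutting.} As $0.7F>\tau/2$, we have $\hat\sigma\cdot(a-a_0)<0$ on $G$.
In particular $\hat\sigma\ne0$. Remove from $\cC$ the points with
$\hat\sigma\cdot(a-a_0)>0$. Let $\nu=\hat\sigma/\|\hat\sigma\|_2\in\cC$ and
$t=1/(2d)$. Since $\|a_0\|_2<t$, the removed part contains
$t\nu+(1-t)\{a\in\cC:\nu\cdot a\ge0\}$. By \cite{Gr}, this is at least a
fraction $(1-t)^d/e>1/6$ of the volume of $\cC$.

With probability at least $1/2$, no query and no face sample is inaccurate.
If on this event every query returned, the final body would have at most
$(5/6)^J<(\tau/4)^d$ times the volume of $\cA$. This is impossible, because
it contains $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:concave}]
Call a potential monotone if it is nondecreasing in $s$ for each counter
value. By the first assumption, $\cT$ preserves nondecreasing functions with
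values in $[0,1]$. Each $w_\ell$ in Lemma~\ref{lem:clock} is the limit of
iterating its contraction from $0$, so $w$ is monotone. Then so is $z^*$,
which is a nondecreasing function of $w$.

Run Algorithm~\ref{alg:main} with $Z$ restricted to its monotone members. By
the formula in Lemma~\ref{lem:center}, every center $u$ is monotone. For each
result of the tick coin, $g(u(\omega')-u(\omega))$ is then a nondecreasing
function of $s'$. By the second assumption, every bet $X_{u,\omega}$ that the
algorithm uses has a concave mean payoff. The proof of
Theorem~\ref{thm:upper} invokes the gambler's guarantee only for these bets.
So it applies with the gambler of Lemma~\ref{lem:convex}.
\end{proof}

\section{Discussion and Further Open Problems}\label{sec:dis}

For finite state spaces, one bandit quantity determines the minimax
dependence on the horizon up to a factor $\log\log H$, and this factor is
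sharp. The characterization concerns the worst wiring over an action model.
For a smaller class the upper bound still holds, but the class may be easier.

\paragraph{Dependence on the States and the Accuracy.}
We have not optimized the factor $S^9/\eps^{11}$, much of which comes from
the clock. It would be interesting to know whether a black-box reduction can
be nearly linear in $S$ while keeping its $\log\log H$ overhead.

\paragraph{Computational Efficiency.}
A center is the solution of a linear program with at most $n|Z|$ constraints.
For fixed $S$ and $\eps$ this size is polylogarithmic in $H$, but it is
exponential in $S$ and $1/\eps$. We leave open whether there is a
polynomial-time reduction with the same overhead.

\paragraph{Large State Spaces.}
Finiteness of $\cS$ bounds the size of the net, makes every sector heavy, and
limits the number of bends in Lemma~\ref{lem:bend}. It also enters
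\eqref{eq:slow}. Replacing $S$ by a dimension in these places, and the
bankroll by a contextual version of it, would give a corresponding criterion
for RL with function approximation.

\end{document}
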